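# Adaptive Rates and Inconsistency for the Unidentified Shape Parameter in Weibull Mixture AFT Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the accelerated failure time (AFT) model for censored data whose baseline is a Dirichlet mixture of Weibull distributions with a common shape α. Without restrictions on the mixing distribution, every shape above the true one fits the data exactly. We compute the log marginal likelihood of α to first order. The main assumptions are bounded covariates, observed times with finite moments, and a base measure of lognormal or similar type. The true frailty either has a power-law density with tail index 1 + d, where d ≥ 0, or has all moments (d = ∞). If d > 0 and the mixing distribution is a priori independent of α, the posterior of α contracts at rate $n^{-r}$ for every $r<d/(2d+1)$. This is the exponent of Ishwaran's lower bound, and it is reached without knowing d or imposing an identifying constraint. If the base measure depends on α, an explicit inequality decides, except in the case of equality, between this rate and concentration at wrong shapes. The latter can occur even when both the truth and the prior satisfy the classical identifying condition.

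## 1. Introduction

A hazard that falls with time may reflect a falling risk for each subject, or merely the early loss of the frailest subjects. The Weibull mixture model of Heckman and Singer (1984) separates the two explanations. Its shape α describes the individual hazard, and its mixing distribution describes the frailty. Ghosh and Ghosal (2006) built an AFT model for censored data on this mixture, with a Dirichlet process (DP) prior. They proved posterior consistency of all parameters when the true mixing distribution and the base measure have compact support.

Compactness does more than simplify their proof. A Weibull distribution is a scale mixture of Weibull distributions of any larger shape (see Jewell, 1982), so without some restriction α is not identified. Yet their own simulation uses an exponential mixing distribution, which is not compactly supported and has infinite frailty mean. We therefore ask what the posterior of α does when the restriction is removed.

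The usual identifying condition is a finite frailty mean (Elbers and Ridder, 1982; Heckman and Singer, 1984). Ishwaran (1996a) showed that a bound on the frailty moment of order 1 + d permits no uniform rate faster than $n^{-d/(2d+1)}$. Estimators under moment conditions were constructed by Honoré (1990) and Ishwaran (1996b). On the Bayesian side, Ishwaran (1998) treated finite mixtures. Bariletto et al. (2026) obtained contraction rates for a common scale in DP mixtures with Gaussian and Laplace kernels, with mixing distributions confined to a fixed compact set. Hairault et al. (2022) bounded the marginal likelihood of a DP mixture when the truth is a finite mixture.

In regular partially identified models, the posterior stays spread over the identified set (Poirier, 1998; Moon and Schorfheide, 2012). Differences in prior mass can nevertheless decide between equally good fits. This happens for overfitted mixtures (Rousseau and Mengersen, 2011) and for smoothing parameters (Rousseau and Szabó, 2017; see also Castillo, 2008). We use that principle. Here the competing shapes have log prior masses of the same order, so the exact constants are needed.

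This article contributes (a) those constants, for fixed shapes and for shapes at distance $n^{-r}$ from the truth, (b) an adaptive polynomial contraction rate for α, and (c) a threshold for inconsistency. Section 2 describes the model and the assumptions. Section 3 states the main results, and Section 4 applies them to two examples. Proofs are in Appendix A.

## 2. The AFT Model without Compactness

We observe n independent copies $D_n$ of $(X,\Delta,Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. Given Z and a latent scale μ, the failure time T is Weibull with shape α and scale $\mu e^{\beta^TZ}$. The frailty is $\mu^{-\alpha}$. Let H be the law of μ and G the law of $\theta=\log\mu$. Then $\log T-\beta^TZ$ is independent of Z and has density $k_\alpha*G$, where
$$k_\alpha(y)=\alpha\exp(\alpha y-e^{\alpha y}),\qquad \int e^{i\xi y}k_\alpha(y)\,dy=\Gamma(1+i\xi/\alpha).$$
Write $P_{\alpha,\beta,G}$ for the law of one observation. True values carry the subscript 0, and $p_0=k_{\alpha_0}*G_0$.

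Under the prior Π, the pair (α, β) has a positive continuous density on $[a_0,A_0]\times\mathcal B$. Here $a_0>0$, the set $\mathcal B$ is a compact box, and $(\alpha_0,\beta_0)$ is an interior point. Given (α, β),
$$G\sim DP\big(M,\;e^{-V_\alpha(\theta)}d\theta\big)$$
with a fixed precision $M>0$. We assume the following throughout.

**(A1)** Z is bounded with nonsingular covariance matrix. The censoring time $C\in(0,\infty]$ is independent of T given Z. All positive moments of X are finite under $P_0$.

**(A2)** Either, for some $0\le d<\infty$, the law $H_0$ has near zero a density $\mu^{\alpha_0(1+d)-1+o(1)}$ as $\mu\to0$; or all negative moments of $H_0$ are finite, in which case we put $d=\infty$.

**(A3)** $V_\alpha(\theta)$ is jointly continuous. For some $\tau\ge1$, uniformly in α,
$$V_\alpha(\theta)=O(1+|\theta|^\tau),\qquad V_\alpha(\theta)/|\theta|^\tau\to v(\alpha)\quad(\theta\to-\infty).$$
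The function v is continuous and nonnegative, and it is positive if $\tau>1$.

The moment condition in (A1) holds whenever follow-up is bounded. Under (A2) the frailty has moments of all orders below 1 + d. The case d = ∞ includes gamma frailties and every $H_0$ with compact support in (0, ∞). Condition (A3) covers lognormal base measures for μ (τ = 2), and log-logistic, half-Cauchy and log-Student ones (τ = 1).

For $\alpha>\alpha_0$, let S be positive stable with $Ee^{-tS}=\exp(-t^{\alpha_0/\alpha})$, and let $N_\alpha$ be the law of $-\alpha^{-1}\log S$. Put $N_{\alpha_0}=\delta_0$. Comparing survival functions gives $k_\alpha*N_\alpha=k_{\alpha_0}$. Hence
$$p_0=k_\alpha*G_\alpha,\qquad G_\alpha=G_0*N_\alpha,\qquad\text{for every }\alpha\ge\alpha_0. \tag{1}$$
Every $G_\alpha$ is in the weak support of the prior. No test can therefore exclude a shape that is too large.

## 3. Limit and Rate of the Posterior Distribution

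Let $r_d=d/(2d+1)$, with $r_\infty=1/2$. For $0\le r\le r_d$ and $x>0$, put
$$\Lambda_r(x)=\{1-x-2\min(r,\,d\cdot x)\}_+,$$
$$\mathcal I(\alpha,r)=\frac{\alpha}{4\pi^2\alpha_0}\int_0^1\Big\{I(\tau=1)\Lambda_r(x)^2+2v(\alpha)(x/\alpha_0)^\tau\Lambda_r(x)\Big\}\,dx. \tag{2}$$
This function is continuous, and it is strictly decreasing in r. Define
$$\mathcal I_0=\mathcal I(\alpha_0,r_d),\qquad \mathcal I_1=\min_{\alpha_0\le\alpha\le A_0}\mathcal I(\alpha,0).$$

Theorem 3 in the Appendix shows that shapes near $\alpha=\alpha_0+n^{-r}$ have log marginal likelihood approximately $-\mathcal I(\alpha,r)(\log n)^{2+\tau}$, relative to the truth. Informally, a shape that is too large must be offset by an artificial tail in the mixing distribution. The DP has to build this tail from about $(\log n)^2$ atoms. The first term of (2) is the cost of tuning these atoms, and the second is the cost of placing them in the tail of the base measure.

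All posterior limits below are in $P_0$-probability, with the weak topology on G.

**Theorem 1.** *Assume (A1)–(A3), and let v be nondecreasing. Then the posterior of (α, β, G) is consistent at $(\alpha_0,\beta_0,G_0)$. If d > 0, then for every $0<r<r_d$,*
$$\frac{\log\Pi(|\alpha-\alpha_0|\ge n^{-r}\mid D_n)}{(\log n)^{2+\tau}}\;\longrightarrow\;-\{\mathcal I(\alpha_0,r)-\mathcal I_0\}<0 .$$

The function v is constant when H is a priori independent of α, as in the model of Ghosh and Ghosal. It is proportional to $\alpha^\tau$ when a fixed base measure is put on the frailty instead. In both cases the rate is $n^{-d/(2d+1)+o(1)}$, although the prior does not involve d. For d = ∞ it is $n^{-1/2+o(1)}$. The exponent is that of Ishwaran's lower bound. Our statement is pointwise in the truth, and we do not claim uniformity over his moment classes.

**Theorem 2.** *Assume (A1)–(A3) with d > 0. The posterior of β is consistent, and the following hold.*

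*(a) If $\mathcal I_0<\mathcal I_1$, the posterior of (α, β, G) is consistent, and $\Pi(|\alpha-\alpha_0|\ge n^{-r}\mid D_n)\to0$ for every $0<r<r_d$. This is always the case when d = ∞.*

*(b) If $\mathcal I_0>\mathcal I_1$, the posterior of α concentrates on every neighborhood of the set of minimizers of $\mathcal I(\cdot,0)$ on $[\alpha_0,A_0]$. This set does not contain $\alpha_0$. If it is a single point $\alpha^\dagger$, the posterior of (α, β, G) concentrates at $(\alpha^\dagger,\beta_0,G_{\alpha^\dagger})$.*

When τ > 1, the base measure has all frailty moments, and hence so does almost every draw from the prior. The truth in Theorem 2 also has a finite frailty mean. Part (b) is then an inconsistency of the kind found by Diaconis and Freedman (1986), inside an identified model that contains the truth and has prior probability one.

We do not treat the tie $\mathcal I_0=\mathcal I_1$, finite Dirichlet approximations, or the conjugate gamma base measure for the frailty, which violates (A3).

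## 4. Applications to Two Examples

### 4.1. Weibull Mixing Distributions

Suppose that the data are generated with shape a and a Weibull mixing distribution of shape a′. The baseline failure time is a multiple of $E_1^{1/a}E_2^{1/a'}$, with $E_1,E_2$ independent standard exponential variables. This law is symmetric in a and a′, and (A2) holds with
$$\alpha_0=\min(a,a'),\qquad 1+d=\max(a,a')/\min(a,a').$$

The simulation design of Ghosh and Ghosal has a = a′ = 1. For the priors of Theorem 1, the posterior is consistent there despite (1). If the same design is run with a = 2, the posterior still converges to 1, now at rate $n^{-1/3+o(1)}$. It then recovers the shape of the mixing distribution.

### 4.2. A Prior with Fixed Predictive Variance

A natural default, used by Griffin (2010) for normal mixtures, divides a total variance $\sigma^2$ between the kernel and the base measure. The kernel $k_\alpha$ has variance $\pi^2/(6\alpha^2)$, so its share is $\eta(\alpha)=\pi^2/(6\alpha^2\sigma^2)$. Take the base measure of θ to be $N(0,\sigma^2\{1-\eta(\alpha)\})$, and assume $\eta(a_0)<1$ and $\eta(A_0)<1/3$. Then τ = 2, and (2) gives
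$$\mathcal I(\alpha,0)=\frac{\alpha}{48\pi^2\alpha_0^3\sigma^2\{1-\eta(\alpha)\}},\qquad \mathcal I_0=\frac{\mathcal I(\alpha_0,0)}{(2d+1)^3}.$$
The first expression is inversely proportional to $\sqrt\eta\,(1-\eta)$, which is largest at η = 1/3. Let $\eta_0=\eta(\alpha_0)$ and $0<d<\infty$. By Theorem 2, if
$$\eta_0>\tfrac13\quad\text{and}\quad(2d+1)^3\sqrt{\eta_0}\,(1-\eta_0)<2/\sqrt{27}, \tag{3}$$
the posterior of α converges to $\alpha^\dagger=\pi/(\sigma\sqrt2)$, a number set by the prior alone. If $\eta_0\le1/3$, or if the second inequality is strictly reversed, the posterior is consistent at the adaptive rate.

Knowing the true variance does not prevent (3). Let $H_0$ put mass 1 − w at 1 and mass w on a Weibull law of shape $\alpha_0(1+d)$. Let $\sigma^2$ be the true variance of log T given Z. As w decreases to zero, $\eta_0$ tends to 1. So for each finite d > 0, condition (3) holds for small w, and $\alpha^\dagger$ is close to $\sqrt3\,\alpha_0$. With $\alpha_0=0.8$, every subject has a decreasing hazard, while the posterior becomes certain that every subject has an increasing one.

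## References

Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Statist.* **2**, 1281–1299.

Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates (with discussion). *Ann. Statist.* **14**, 1–67.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econ. Stud.* **49**, 403–409.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233–1263.

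Ghosh, S. K. and Ghosal, S. (2006). Semiparametric accelerated failure time models for censored data. In *Bayesian Statistics and Its Applications* (S. K. Upadhyay, U. Singh and D. K. Dey, eds.). Anamaya, New Delhi.

Griffin, J. E. (2010). Default priors for density estimation with mixture models. *Bayesian Anal.* **5**, 45–64.

Hairault, A., Robert, C. P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Heckman, J. and Singer, B. (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica* **52**, 271–320.

Honoré, B. E. (1990). Simple estimation of a duration model with unobserved heterogeneity. *Econometrica* **58**, 453–473.

Ishwaran, H. (1996a). Identifiability and rates of estimation for scale parameters in location mixture models. *Ann. Statist.* **24**, 1560–1571.

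Ishwaran, H. (1996b). Uniform rates of estimation in the semiparametric Weibull mixture model. *Ann. Statist.* **24**, 1572–1585.

Ishwaran, H. (1998). Exponential posterior consistency via generalized Pólya urn schemes in finite semiparametric mixtures. *Ann. Statist.* **26**, 2157–2178.

Jewell, N. P. (1982). Mixtures of exponential distributions. *Ann. Statist.* **10**, 479–484.

Jones, W. B., Njåstad, O. and Thron, W. J. (1989). Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bull. London Math. Soc.* **21**, 113–152.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Moon, H. R. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. *Econometrica* **80**, 755–782.

Poirier, D. J. (1998). Revising beliefs in nonidentified models. *Econometric Theory* **14**, 483–509.

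Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. Roy. Statist. Soc., Ser. B* **73**, 689–710.

Rousseau, J. and Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* **45**, 833–865.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. Verw. Gebiete* **4**, 10–26.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–2043.

## Appendix A: Proof of the Main Results

Both theorems are deduced from a general result on the marginal likelihood. Put $\ell=\log n$ and
$$m_n(A)=\int_{\{\alpha\in A\}}\prod_{i=1}^n\frac{dP_{\alpha,\beta,G}}{dP_0}(X_i,\Delta_i,Z_i)\,d\Pi .$$
For $\alpha>\alpha_0$, let $r_n(\alpha)$ be the point of $[0,r_d]$ nearest to $-\log(\alpha-\alpha_0)/\ell$. For $\alpha\le\alpha_0$, put $r_n(\alpha)=r_d$.

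**Theorem 3.** *Assume (A1)–(A3).*

*(a) For nonrandom intervals $A_n\subset[\alpha_0,A_0]$ of length at least 1/n,*
$$\ell^{-2-\tau}\log m_n(A_n)=-\inf_{\alpha\in A_n}\mathcal I(\alpha,r_n(\alpha))+o_P(1).$$

*(b) If d > 0, then $\ell^{-2-\tau}\log m_n([a_0,\alpha_0])\le-\mathcal I_0+o_P(1)$. Moreover, for each $0<r<r_d$ there is c > 0 such that $m_n([a_0,\alpha_0-n^{-r}])\le e^{-n^c}$ with probability tending to one.*

**Notation.** We fix $\delta\in(0,1/8)$ and let it tend to zero at the end. For fixed δ, the terms o(1) are uniform in the parameters and indices involved. Constants in $O(\delta)$ do not depend on δ. A quantity is *negligible* if it is $O(n^{-k})$ for every k. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

The derivatives of $k_\alpha(y)$ in α and y have bounded $L_1$ norms. Hence, uniformly in G,
$$\|P_{\alpha,\beta,G}-P_{\alpha',\beta',G}\|_1\lesssim|\alpha-\alpha'|+|\beta-\beta'|. \tag{4}$$

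For θ < 0 define
$$q_\alpha(\theta)=(\alpha-\alpha_0)_+e^{\alpha_0\theta}+e^{(1+d)\alpha_0\theta},\qquad L_\alpha(\theta)=\log_+\{n\,q_\alpha(\theta)^2e^{-\alpha_0\theta}\}.$$
The second term of $q_\alpha$ is zero if d = ∞. The formula for $\Lambda_r$ gives the same function for all $r\ge r_d$, so
$$L_\alpha(-x\ell/\alpha_0)=\ell\,\Lambda_{r_n(\alpha)}(x)+O(1). \tag{5}$$

Let $b=\ell^{3/4}$, $R=\ell^{2/3}$ and $\theta_j=jb$. We cut the line into blocks $I_j=[\theta_j,\theta_j+b)$ and abbreviate
$$p_j=e^{\alpha_0\theta_j},\quad q_j=q_\alpha(\theta_j),\quad L_j=L_\alpha(\theta_j),\quad v_j=v(\alpha)|\theta_j|^\tau .$$
Let $\mathcal J$ index the blocks contained in $[-2\ell/\alpha_0,-\delta\ell/\alpha_0]$. For $j\in\mathcal J$, $|\theta-\theta_j|\le2b$ and $|\alpha'-\alpha|\le n^{-2}$, we have $q_\alpha(\theta)=q_jn^{o(1)}$ and $V_{\alpha'}(\theta)=v_j+o(\ell^\tau)$. Since $\Lambda_r$ is monotone and bounded, (5) gives
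$$\sum_{j\in\mathcal J}\frac{\alpha b}{4\pi^2}L_j(L_j+2v_j)=\ell^{2+\tau}\{\mathcal I(\alpha,r_n(\alpha))+O(\delta)+o(1)\}. \tag{6}$$

We need six lemmas.

**Lemma 1.** *(a) $p_0(y)\gtrsim e^{\alpha_0y}$ for $y\le0$, and $p_0(y)\lesssim e^{sy}$ on ℝ for each $0\le s<\alpha_0$.*

*(b) Consider $\alpha\in[\alpha_0,A_0]$ and $\theta\in[-3\ell/\alpha_0,-\delta\ell/(2\alpha_0)]$ with $q_\alpha(\theta)\ge n^{-5}$. On this range the absolutely continuous part of $G_\alpha$ has density at least $n^{-o(1)}q_\alpha(\theta)$, and $G_\alpha(-\infty,\theta]\le n^{o(1)}q_\alpha(\theta)$.*

*Proof.* For the lower bound in (a), restrict $G_0$ to a compact set of positive mass. For the upper bound, use $k_{\alpha_0}(t)\lesssim e^{st}$ and $\int e^{-s\theta}dG_0<\infty$.

For (b), put $\gamma=\alpha_0/\alpha$. If γ < 1, the series for stable densities (Feller, 1971, XVII.6) shows that $N_\alpha$ has density
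$$\frac\alpha\pi\sum_{m\ge1}(-1)^{m+1}\frac{\Gamma(m\gamma+1)}{m!}\sin(\pi m\gamma)\,e^{m\alpha_0t}.$$
We have $\Gamma(m\gamma+1)\le m!$ and $|\sin\pi m\gamma|\le m\sin\pi\gamma$. So for a constant $t_0$, this density is of exact order $(\alpha-\alpha_0)e^{\alpha_0t}$ on $t\le-t_0$, uniformly in α. Also, $k_\alpha*N_\alpha=k_{\alpha_0}$ implies $N_\alpha(t,\infty)\le\exp(1-e^{\alpha_0t})$. We may therefore assume $N_\alpha[-t_0,t_0]\ge1/2$.

Convolving the left tail of $N_\alpha$ with a compact part of $G_0$ gives the first term of $q_\alpha$ as a lower bound for the density, up to a constant. If d < ∞, convolving the central part of $N_\alpha$ with the left tail of $G_0$ gives the second term, up to $n^{o(1)}$. Finally,
$$G_\alpha(-\infty,\theta]\lesssim G_0(-\infty,\theta+t_0]+(\alpha-\alpha_0)e^{\alpha_0\theta}\int_{[\theta,\infty)}e^{-\alpha_0t}\,dG_0(t).$$
By (A2), the integral is at most $n^{o(1)}$. The first term is at most $n^{o(1)}e^{(1+d)\alpha_0\theta}$ if d < ∞, and is negligible if d = ∞. □

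The next lemma removes the covariates and the censoring.

**Lemma 2.** *There is a constant $y_0$, and for each β a probability measure $\rho_\beta$ on a fixed compact set, such that $\bar p=p_0*\rho_\beta$ satisfies, for all α and G,*
$$\int_{-\infty}^{y_0}\big(\sqrt{k_\alpha*G}-\sqrt{\bar p}\big)^2\le2h^2(P_{\alpha,\beta,G},P_0).$$

*Proof.* Let $c_0$ bound $|\beta^TZ|$. Choose $y_0$ so that $\kappa(Z)=P(\log C\ge y_0+c_0\mid Z)$ has mean at least 1/2. The uncensored observations alone give
$$h^2\ge E\Big[\kappa(Z)\int_{-\infty}^{y_0}\Big\{\sqrt{k_\alpha*G(y)}-\sqrt{p_0(y-(\beta_0-\beta)^TZ)}\Big\}^2dy\Big].$$
Let $\rho_\beta$ be the law of $(\beta_0-\beta)^TZ$ reweighted by $\kappa/E\kappa$, and apply Jensen's inequality. □

The bounds of Lemma 1 carry over to $\bar p$ and, around the blocks in $\mathcal J$, to $\bar G_\alpha=G_\alpha*\rho_\beta$.

**Lemma 3.** *Let $0<c<1$ and let $A_n\subset[a_0,A_0]$ be intervals. Suppose that for each $(\alpha,\beta)\in A_n\times\mathcal B$ there is a set $\mathcal G_{\alpha,\beta}$ whose complement is a union of at most n measurable sets, each closed under mixing, on which $h^2(P_{\alpha,\beta,G},P_0)\ge n^{c-1}$. Then, with probability tending to one,*
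$$m_n(A_n)\le e^{-n^c/4}+n\sup\Pi(\mathcal G_{\alpha,\beta}\mid\alpha'),$$
*where the supremum is over $(\alpha,\beta)\in A_n\times\mathcal B$ and $|\alpha'-\alpha|\le n^{-2}$.*

*Proof.* Cut $A_n\times\mathcal B$ into polynomially many cells of diameter at most $n^{-2}$, and choose a point (α, β) in each. Markov's inequality bounds the total contribution of the sets cell × $\mathcal G_{\alpha,\beta}$ by the second term.

The remainder is covered by polynomially many products of a cell and a set closed under mixing. By (4), every mixture over such a product has $h^2\ge n^{c-1}/2$ from $P_0$. This applies to each predictive density under the prior restricted to the product. By successive conditioning, as in Walker (2004), the square root of its contribution has mean at most $(1-n^{c-1}/4)^n$. Sum these bounds and apply Markov's inequality. □

**Lemma 4.** *If $0<r<r_d$, there is c > 0 such that, for large n, $h^2(P_{\alpha,\beta,G},P_0)\ge n^{c-1}$ for all $\alpha\le\alpha_0-n^{-r}$, all β and all G.*

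*Proof.* Choose $0<d'<d$ with $r<d'/(2d'+1)$. Put $k=\lceil d'\rceil$ and $\alpha_1=\alpha_0-n^{-r}$. Define
$$\mathcal Dp(y)=\sum_{i=0}^k(-1)^i\binom ki\frac{p\big(y+\alpha_1^{-1}\log(1+i)\big)}{1+i}.$$
With $u=e^{\alpha_1y}$, we have $\mathcal Dk_{\alpha_1}(y)=\alpha_1ue^{-u}(1-e^{-u})^k\ge0$. As in (1), $p=k_\alpha*G$ is also a mixture with shape $\alpha_1$. Hence $\mathcal Dp\ge0$.

Write $z=e^{\alpha_0y}$. The frailty moment of order 1 + d′ is finite, so Taylor's formula gives
$$\bar p(y)=\sum_{m=0}^{k-1}b_mz^{m+1}+O(z^{1+d'}),$$
with bounded coefficients and $b_0\gtrsim1$. The operator $\mathcal D$ multiplies $z^{m+1}$ by $\phi\big((m+1)\alpha_0/\alpha_1-1\big)$, where $\phi(s)=\sum_i(-1)^i\binom ki(1+i)^s$. The function φ vanishes at $0,\dots,k-1$, and
$$\phi'(0)=-\int_0^\infty e^{-u}(1-e^{-u})^ku^{-1}du<0.$$
Therefore, for $z\le1$ and some constant $c'>0$,
$$\mathcal D\bar p(y)\le z\{-c'n^{-r}+O(n^{-r}z)+O(z^{d'})\}.$$

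Let $z_n$ be a small constant multiple of $n^{-r/d'}$. Then $\mathcal D(p-\bar p)\gtrsim z_nn^{-r}$ on the unit interval of y ending at $z=z_n$. So there is an interval J of bounded length, contained in $(-\infty,y_0]$, with $\int_J|p-\bar p|\gtrsim z_nn^{-r}$ and $\int_J\bar p\lesssim z_n$. Now use
$$|p-\bar p|\le2\sqrt{\bar p}\,|\sqrt p-\sqrt{\bar p}|+(\sqrt p-\sqrt{\bar p})^2. \tag{7}$$
The Cauchy–Schwarz inequality and Lemma 2 give $h^2\gtrsim z_nn^{-2r}$, and $r(2+1/d')<1$. □

**Lemma 5.** *Let χ be the indicator of a subinterval of $I_j$ convolved with the standard normal density, and let $f_\omega(\theta)=\chi(\theta)e^{i\omega\theta}$.*

*(a) For $\alpha\ge\alpha_0$, fixed $s>-\alpha_0$ and all real ω,*
$$|k_\alpha*f_\omega(y)|\le n^{o(1)}(1+|\omega|)^{O(1)}e^{-\pi|\omega|/(2\alpha)}e^{-s(y-\theta_j)}.$$

*(b) For $\omega=O(\ell)$ there is a function $\psi_\omega$ with $\int\psi_\omega(y)k_\alpha(y-\theta)dy=f_\omega(\theta)$ such that, for each fixed s > 0,*
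$$|\psi_\omega(y)|\le n^{o(1)}e^{\pi|\omega|/(2\alpha)}e^{-s|y-\theta_j|}.$$

*(c) If also $j\in\mathcal J$ and $|\alpha-\alpha_0|\le n^{-r}$ for a fixed r > 0, then*
$$\Big|\int\psi_\omega\bar p-\int f_\omega\,d\bar G_{\alpha_0}\Big|\le n^{-r+o(1)}p_j.$$

*Proof.* Let $\hat f_\omega(\xi)=\int f_\omega(\theta)e^{-i\xi\theta}d\theta$. This function is entire. For real ξ and fixed s,
$$|\hat f_\omega(\xi+is)|\le n^{o(1)}e^{s\theta_j}e^{-(\xi-\omega)^2/2}.$$
Let u be analytic, with at most exponential growth, between the lines of imaginary part 0 and s. Shifting the contour gives
$$\Big|\frac1{2\pi}\int\hat f_\omega(\xi)u(\xi)e^{i\xi y}d\xi\Big|\le n^{o(1)}e^{-s(y-\theta_j)}\int e^{-(\xi-\omega)^2/2}|u(\xi+is)|\,d\xi. \tag{8}$$
For (a), take $u(\xi)=\Gamma(1-i\xi/\alpha)$ and use Stirling's formula. For (b), define $\psi_\omega$ by the integral in (8) with the entire function $u(\xi)=1/\Gamma(1+i\xi/\alpha)$, and use both s and −s.

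For (c), the function $\theta\mapsto\int\psi_\omega(y)k_{\alpha_0}(y-\theta)dy-f_\omega(\theta)$ corresponds to
$$u(\xi)=\Gamma(1+i\xi/\alpha_0)/\Gamma(1+i\xi/\alpha)-1.$$
Fix $0<s<\alpha_0$. The logarithmic growth of $\Gamma'/\Gamma$ gives $|u(\xi+is)|\le\exp\{O(n^{-r}(1+\xi^2))\}-1$. So (8) bounds the function by $n^{-r+o(1)}e^{-s(\theta-\theta_j)}$. Integrate against $\bar G_{\alpha_0}$ to obtain $n^{-r+o(1)}e^{s\theta_j}$. As $\theta_j=O(\ell)$ and s is arbitrarily close to $\alpha_0$, the claim follows. □

The last lemma concerns trigonometric moments. Let Θ be large and $2\le K+1\le\Theta^{1/8}$. For $\mathbf x=(w_k,t_k)_{k=0}^K$ put
$$F(\mathbf x)=\Big(\sum_kw_ke^{imt_k}\Big)_{m=0}^K\in\mathbb R\times\mathbb C^K=\mathbb R^{2K+1}.$$
Call **x** *regular* if $\Theta^{-1}\le w_k\le\Theta$, the nodes $z_k=e^{it_k}$ are distinct, and their Lagrange polynomials $l_k$ are bounded by Θ on the unit circle.

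Call a measure ν on the circle *spread* if its mass is at most $\Theta^{1/4}$ and $\int|P|^2d\nu\ge\Theta^{-1/4}\|P\|^2$ for all polynomials of degree at most K. Here $\|P\|$ is the Euclidean norm of the coefficients. This property depends only on the moments of orders $0,\dots,K$.

**Lemma 6.** *(a) A finitely supported spread measure has K + 1 atoms whose Lagrange polynomials are bounded by Θ on the circle.*

*(b) The moment vector of a spread measure with infinite support equals $F(\mathbf x)$ for some regular **x**.*

*(c) There are absolute constants $c_1,c_2\ge2$ with the following property. Let U be the ball of radius $\Theta^{-c_1}$ around a regular **x**. For every Borel set E,*
$$\operatorname{vol}(U\cap F^{-1}E)\le\Theta^{c_2K}\operatorname{vol}E.$$
*If E lies within distance $\Theta^{-c_2}$ of $F(\mathbf x)$, then also $\operatorname{vol}(U\cap F^{-1}E)\ge\Theta^{-c_2K}\operatorname{vol}E$.*

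*Proof.* (a) The support has at least K + 1 points. Choose Fekete points, that is, K + 1 support points that maximize the modulus of the Vandermonde determinant. Then $|l_k|\le1$ on the support. Hence $\|l_k\|^2\le\Theta^{1/2}$, and $|l_k|\le\sqrt{K+1}\,\|l_k\|\le\Theta$ on the circle.

(b) By Szegő quadrature (Jones et al., 1989), a positive measure on the circle with infinite support shares its moments of orders $0,\dots,K$ with a positive measure having exactly K + 1 atoms. Apply (a) to that measure. Its weights satisfy $w_k=\int|l_k|^2d\nu\ge\Theta^{-1/4}/(K+1)$.

(c) Identify a vector of $\mathbb R^{2K+1}$ with a real trigonometric polynomial f of degree at most K. The transpose of $DF(\mathbf x)$ sends f to $(f(t_k),w_kf'(t_k))_k$. The polynomial defined by $P(e^{it})=e^{iKt}f(t)$ has degree at most 2K, so Hermite's formula gives
$$P(z)=\sum_k\big[P(z_k)\{1-2l_k'(z_k)(z-z_k)\}+P'(z_k)(z-z_k)\big]\,l_k(z)^2.$$
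Bernstein's inequality gives $|l_k'(z_k)|\le K\Theta$. Thus $\|f\|_\infty\le\Theta^{O(1)}|DF(\mathbf x)^Tf|$, and all 2K + 1 singular values of $DF(\mathbf x)$ are at least $\Theta^{-O(1)}$.

Append to F the coordinate along the one-dimensional kernel of $DF(\mathbf x)$. The resulting map of $\mathbb R^{2K+2}$ has an inverse derivative of norm at most $\Theta^{O(1)}$ at **x**. Its first and second derivatives have norm at most $\Theta^{O(1)}$ on the unit ball around **x**. For large $c_1$, the inverse function theorem shows that it is bi-Lipschitz on U with constants $\Theta^{O(1)}$. It also shows that the image of U contains a ball of radius $\Theta^{-O(1)}$ around the image of **x**. Change variables and integrate out the appended coordinate. □

From now on we take $\Theta=n^{o(1)}$ with $\Theta\ge e^{\sqrt\ell}$. We choose it so large that the $n^{o(1)}$ factors obtained below from Lemma 1(b) are at most $\Theta^{1/8}$.

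We also write $G=\Xi/\Xi(\mathbb R)$, where Ξ is a gamma process. Given the shape α′, its jumps u and locations θ form a Poisson process with intensity $Me^{-V_{\alpha'}(\theta)}u^{-1}e^{-u}\,du\,d\theta$. The total mass $\Xi(\mathbb R)$ is gamma distributed and independent of G.

**Proof of Theorem 3: upper bounds.** Put $r=(1-2\delta)r_d$. Fix β and a shape $\alpha\ge\alpha_0$. If d > 0, we also allow $\alpha\in[\alpha_0-n^{-r},\alpha_0)$. We use only the blocks $j\in\mathcal J$ with $L_j\ge4\delta\ell$. Omitting the others is absorbed by the term $O(\delta)$ in (6). On the retained blocks, $p_j\gtrsim n^{4\delta-1}$ and $q_j\ge1/n$.

*Step 1: a good fit determines local moments.* On block j, let χ be built as in Lemma 5 from the central subinterval of length $b'=b-2R$. It is negligible outside $I_j$. Put
$$K=\Big\lfloor\frac{\alpha b'(L_j-3\delta\ell)}{2\pi^2}\Big\rfloor,\qquad\omega_m=\frac{2\pi m}{b'},\qquad\varepsilon_m=n^\delta\exp\Big(-\frac{L_j}2+\frac{\pi\omega_m}{2\alpha}\Big).$$
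Then $n^{-1/2}\le\varepsilon_m\le n^{-\delta/2}$ for $0\le m\le K$. Define
$$a_m(G)=q_j^{-1}\int_{I_j}f_{\omega_m}dG,\qquad\bar a_m=q_j^{-1}\int\psi_{\omega_m}\bar p.$$

Suppose that $h^2(P_{\alpha,\beta,G},P_0)\le n^{\delta-1}$. Up to a negligible error, $a_m(G)-\bar a_m$ equals $q_j^{-1}\int\psi_{\omega_m}(k_\alpha*G-\bar p)$. Apply Lemma 5(b) with $s=3\alpha_0/\delta$. On $y>y_0$ we have $e^{-s|y-\theta_j|}\lesssim n^{-3}$. On $y\le y_0$ use (7), Lemma 2 and the bound $\int e^{-2s|y-\theta_j|}\bar p\le n^{o(1)}p_j$. This gives
$$|a_m(G)-\bar a_m|\le n^{o(1)}q_j^{-1}e^{\pi\omega_m/(2\alpha)}\big(\sqrt{p_jn^{\delta-1}}+n^{\delta-1}\big)\le n^{-\delta/2+o(1)}\varepsilon_m .$$

Let $\mathcal G_{\alpha,\beta}$ be the set of G for which the real and imaginary parts of $a_m(G)-\bar a_m$ lie in $[-\varepsilon_m,\varepsilon_m]$, for all retained blocks and all $m\le K$. Its complement is a union of $O(\ell^2)$ half-spaces. By the last display, it meets the condition of Lemma 3 with c = δ.

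*Step 2: these moments force a regular configuration.* Wrap the measure $q_j^{-1}\chi1_{I_j}\bar G_{\max(\alpha,\alpha_0)}$ onto the circle by $t=2\pi\theta/b'$. We have χ ≥ 1/3 on the central subinterval, which covers the circle. By Lemma 1(b), the wrapped measure has density at least $\Theta^{-1/8}$ and mass at most $\Theta^{1/8}$.

If $\alpha\ge\alpha_0$, its moments differ negligibly from $\bar a_m$, by (1). If $\alpha<\alpha_0$, write $\theta_j=-x\ell/\alpha_0$. The condition $L_j\ge4\delta\ell$ forces d < ∞ and $d\cdot x\le(1-4\delta)r_d$. Lemma 5(c) then bounds the difference by $n^{-r+d\cdot x+o(1)}\le n^{-\delta r_d}$.

Let $\mathcal E_j$ be the event that Ξ satisfies the constraints of block j with $2\varepsilon_m$ in place of $\varepsilon_m$. These events are independent. They all occur if $G\in\mathcal G_{\alpha,\beta}$ and $\Xi(\mathbb R)\in[1,1+1/n]$. Hence
$$\Pi(\mathcal G_{\alpha,\beta}\mid\alpha')\lesssim n\prod_jP(\mathcal E_j). \tag{9}$$

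Give each atom of Ξ in $I_j$ the weight $w=u\chi(\theta)/q_j$. The intensity of (w, θ) is at most $Me^{-V_{\alpha'}(\theta)}w^{-1}$. The sum W of the weights below 1/Θ therefore satisfies
$$Ee^{\Theta W}\le\exp\Big\{M\int_0^1\frac{e^y-1}{y}\,dy\Big\}\le e^{2M}.$$
So $W\le\Theta^{-1/2}$ outside an event of probability at most $\exp(2M-\Theta^{1/2})$. This probability is far smaller than the bound derived in Step 3.

Suppose that $\mathcal E_j$ occurs and $W\le\Theta^{-1/2}$. The moments of the finitely many remaining atoms are then within $2\Theta^{-1/2}$ of those of the wrapped measure. This changes $\int|P|^2$ by at most $2(K+1)\Theta^{-1/2}\|P\|^2$, so the remaining atoms form a spread measure. By Lemma 6(a), some K + 1 of them form a regular configuration.

*Step 3: such configurations are rare.* Let $E\subset\mathbb R^{2K+1}$ be the box that defines $\mathcal E_j$. By the multivariate Mecke equation (Last and Penrose, 2017, Chapter 4), the expected number of regular ordered configurations on the event $\mathcal E_j$ equals
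$$\int I(\mathbf x\text{ regular})\,P\{F(\mathbf x)+a(\Xi)\in E\}\,\lambda^{\otimes(K+1)}(d\mathbf x).$$
Here λ is the intensity in the coordinates (w, t). Its density on $w\ge1/\Theta$ is at most $\exp\{-v_j+o(\ell^\tau)\}$.

The coordinate t ranges over an interval of length at most 4π. So the regular configurations are covered by $\Theta^{O(K)}$ balls of radius $\Theta^{-c_1}$ with regular centers. Apply Fubini's theorem, and then Lemma 6(c) to each ball and each translate of E. Since $K=O(b\ell)$, we obtain
$$\log P(\mathcal E_j)\le-Kv_j+\sum_{|m|\le K}\log\varepsilon_{|m|}+o(b\ell^{1+\tau}).$$
The sum equals
$$(2K+1)\Big(\delta\ell-\frac{L_j}2\Big)+\frac{\pi^2K(K+1)}{\alpha b'}=-\frac{KL_j}2+O(\delta)b\ell^2 .$$
Also $K=\alpha bL_j/(2\pi^2)+O(\delta)b\ell$. Therefore
$$\log P(\mathcal E_j)\le-\frac{\alpha b}{4\pi^2}L_j(L_j+2v_j)+O(\delta)b\ell^{1+\tau}.$$

Now (6), (9) and Lemma 3 give the upper bound in (a). If d > 0, they also give
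$$\ell^{-2-\tau}\log m_n([\alpha_0-n^{-r},\alpha_0])\le-\mathcal I_0+O(\delta)+o_P(1).$$
Lemmas 3 and 4, with $\mathcal G_{\alpha,\beta}$ empty, give the second statement of (b). Together these prove the first statement of (b). □

**Proof of Theorem 3: lower bound.** Choose $\alpha\in A_n$ at which $\mathcal I(\alpha,r_n(\alpha))$ is within o(1) of the infimum. We can take $\alpha\ge\alpha_0+1/(2n)$, because $r_n$ is constant on $[\alpha_0,\alpha_0+1/n]$. Then Lemma 1(b) applies around every block in $\mathcal J$. We shall show that, for $|\alpha'-\alpha|\le n^{-2}$,
$$\log\Pi\{h^2(P_{\alpha,\beta_0,G},P_0)\le n^{-1-\delta/2}\mid\alpha'\}\ge-\ell^{2+\tau}\{\mathcal I(\alpha,r_n(\alpha))+O(\delta)+o(1)\}. \tag{10}$$

This suffices. Let $\mathcal S$ consist of the triples (α′, β, G) with G as in (10), $\alpha'\in A_n$ and $|\alpha'-\alpha|+|\beta-\beta_0|\le n^{-2}$. The restriction on (α′, β) costs only a power of n in prior mass. By (4), $nh^2\to0$ uniformly on $\mathcal S$. So the likelihood ratio averaged over $\mathcal S$ tends to 1 in $L_1(P_0^n)$, and $m_n(A_n)\ge\Pi(\mathcal S)/2$ with probability tending to one.

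To prove (10), let $\chi_j$ be the indicator of $I_j$ convolved with the standard normal density. Write
$$1=\chi_-+\sum_{j\in\mathcal J}\chi_j+\chi_+,$$
where $\chi_\pm$ come from the two remaining half-lines. By Lemma 1(b), $\chi_-G_\alpha$ has mass at most $n^{-2+o(1)}$, and we discard it.

*Step 1: the blocks.* Extend $I_j$ by R on each side to a half-open interval $I_j^*$ of length $b^*=b+2R$. Put
$$L_j^*=L_j+\delta\ell,\qquad K=\lceil\alpha b^*L_j^*/(2\pi^2)\rceil,\qquad\omega_m=2\pi m/b^*.$$
Wrap $q_j^{-1}1_{I_j^*}G_\alpha$ onto the circle by $t=2\pi\theta/b^*$, and call the result ν. It is spread by Lemma 1(b). By Lemma 6(b), its moment vector is $F(\mathbf x^0)$ for a regular $\mathbf x^0$.

Let $\mathcal X_j$ be the set of **x** in the ball U around $\mathbf x^0$ for which the real and imaginary parts of $F_m(\mathbf x)-F_m(\mathbf x^0)$ are bounded by
$$\Theta^{-c_2-1}\min\big\{1,\;e^{-L_j^*/2+\pi\omega_m/(2\alpha)}\big\},\qquad0\le m\le K.$$
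Lemma 6(c) and the same summation as before give
$$\log\operatorname{vol}\mathcal X_j\ge-\frac{\alpha bL_j^2}{4\pi^2}-O(\delta)b\ell^2. \tag{11}$$

For $\mathbf x\in\mathcal X_j$, let $\vartheta_k\in I_j^*$ correspond to $t_k$ modulo 2π. Define
$$Q_j=\sum_kq_jw_k\chi_j(\vartheta_k)\,\delta_{\vartheta_k}.$$
To compare $Q_j$ with $\chi_jG_\alpha$, periodize $\theta\mapsto k_\alpha(y-\theta)\chi_j(\theta)$ with period $b^*$. For $\theta\in I_j^*$, the added translates have negligible norm in $L_1(dy)$. Expanding in a Fourier series shows that, up to a negligible $L_1$ error, $k_\alpha*(Q_j-\chi_jG_\alpha)$ equals
$$e_j(y)=\frac{q_j}{b^*}\sum_{m\in\mathbb Z}k_\alpha*f_{-\omega_m}(y)\Big\{\sum_kw_ke^{imt_k}-\int e^{imt}d\nu\Big\}.$$
For $|m|\le K$, the difference in braces is controlled by the definition of $\mathcal X_j$. For $|m|>K$, it is at most $n^{o(1)}$, and $\pi|\omega_m|/(2\alpha)\ge L_j^*/2$. So Lemma 5(a) gives, for each fixed $s>-\alpha_0$,
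$$|e_j(y)|\le n^{o(1)}q_je^{-L_j^*/2}e^{-s(y-\theta_j)}\le n^{-(1+\delta)/2+o(1)}\sqrt{p_j}\;e^{-s(y-\theta_j)}.$$
Take $s=-3\alpha_0/4$ for $y\le\theta_j$, take s = 0 for $\theta_j<y\le0$, and take $s=3\alpha_0/\delta$ for y > 0. With Lemma 1(a), this yields
$$\int_{-\infty}^0e_j^2/p_0\le n^{-1-\delta+o(1)},\qquad\int_0^\infty|e_j|\le n^{-3}.$$

If $|f-p_0|\le g_1+g_2$ with $f,g_1,g_2\ge0$, then $(\sqrt f-\sqrt{p_0})^2\le4g_1^2/p_0+2g_2$. Hence the measure $\Xi'=\sum_jQ_j+\chi_+G_\alpha$ satisfies $h^2(k_\alpha*\Xi',p_0)\le n^{-1-\delta+o(1)}$. Normalizing Ξ′ to a probability measure G′ at most doubles h, and censoring cannot increase it. Thus
$$h^2(P_{\alpha,\beta_0,G'},P_0)\le n^{-1-\delta+o(1)}. \tag{12}$$

*Step 2: the remaining mass.* We discretize $\chi_+G_\alpha$ by moment matching, as in Ghosal and van der Vaart (2001). Its mass below $-2\delta\ell/\alpha_0$ is negligible.

Cauchy's formula gives $\|k_\alpha^{(m)}\|_1\le c^{m+1}m!$ for a constant c. Cut $[-2\delta\ell/\alpha_0,\delta\ell]$ into intervals of length about 1/(2c), and no longer. On each, Carathéodory's theorem lets us match the moments of orders $0,\dots,\lceil5\ell\rceil$ with $O(\ell)$ atoms. The total $L_1$ error of the convolution is $O(n^{-3})$.

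On $(\delta\ell,\infty)$, first move all mass beyond $(1+3/a_0)\ell$ to that point. Then match the integrals of $e^{-m\alpha\theta}$, for $0\le m\le\lceil\ell\rceil$, with $O(\ell)$ atoms. By the power series of $k_\alpha(y-\theta)$ in $e^{\alpha(y-\theta)}\le1$, these two operations cause an error $O(n^{-3})$ in $L_1(-\infty,\delta\ell]$.

We have used $O(\delta)\ell^2$ atoms. Allow each atom (u, θ) to be replaced by any point of
$$[u+n^{-3},u+2n^{-3}]\times[\theta,\theta+n^{-3}].$$
Let Ξ consist of these atoms, the measures $Q_j$, and any further measure of mass at most $n^{-3}$. Let G be its normalization. Then $k_\alpha*G$ and $k_\alpha*G'$ differ by $O(n^{-2})$ in $L_1(-\infty,\delta\ell]$.

Couple the two baseline log failure times so that, with probability $1-O(n^{-2})$, they are equal or both exceed δℓ. On that event the observations can differ only if $\log X>\delta\ell-c_0$. By (A1) this has negligible probability under $P_0$. By (12), it has probability at most $n^{-1-\delta+o(1)}$ under $P_{\alpha,\beta_0,G'}$. So (12) also holds for G, which therefore belongs to the event in (10).

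*Step 3: the prior probability.* We have prescribed $N=O(\ell^2)$ atoms. Their jumps lie in $[e^{-\ell^2},2]$, since $\chi_j\ge e^{-R^2}$ on $I_j^*$.

The jumps of the gamma process below $e^{-\ell^2}$ have total mass at most $n^{-3}$ with probability at least 1/2. Independently, the larger jumps form a Poisson process of total intensity at most $M(\ell^2+1)$. The probability that they form exactly one of our configurations is at least $e^{-M(\ell^2+1)}/N!$ times the product intensity of the set of ordered configurations. The prefactor is $\exp\{-o(\ell^3)\}$.

Each rectangle from Step 2 has intensity at least $\exp\{-O(\ell^\tau)\}$. Together they contribute at least $\exp\{-O(\delta)\ell^{2+\tau}\}$.

On block j, the map from $\mathcal X_j$ to ordered configurations is injective, and the substitution $u=q_jw\chi_j(\theta)$ turns $u^{-1}du\,d\theta$ into $w^{-1}dw\,d\theta$. Since $w\le2\Theta$, the block contributes at least
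$$\exp\{-Kv_j-o(b\ell^{1+\tau})\}\operatorname{vol}\mathcal X_j .$$
Here $K=\alpha bL_j/(2\pi^2)+O(\delta)b\ell$. Multiplying these bounds and using (11) and (6) proves (10). □

**Proof of Theorems 1 and 2.** By Theorem 3(a), $m_n([a_0,A_0])\ge e^{-o_P(n)}$. The complement of a weak neighborhood of $P_0$ admits exponentially consistent tests. By the argument of Schwartz (1965), the posterior of $P_{\alpha,\beta,G}$ therefore concentrates on weak neighborhoods of $P_0$.

To translate this into parameters, suppose that $P_{\alpha_k,\beta_k,G_k}\to P_0$ weakly. Along a subsequence the parameters converge to some (α, β, G), with G a law on $[-\infty,\infty]$. The baseline survival functions converge locally uniformly to $S(y)=\int\exp(-e^{\alpha(y-\theta)})dG(\theta)$. Comparing the limit laws of (X, Z) gives
$$\{S(y-\beta^Tz)-S_0(y-\beta_0^Tz)\}\,P(\log C>y\mid Z=z)=0\quad\text{a.e.}$$
For almost every z, the first factor thus vanishes on a half-line, and by analyticity everywhere. Since $S_0$ is strictly decreasing, $(\beta-\beta_0)^TZ$ is constant. So $\beta=\beta_0$ and $S=S_0$. It follows that G has no mass at ±∞ and that $k_\alpha*G=p_0$. As $k_\alpha*G(y)\gtrsim e^{\alpha y}$ for $y\le0$, Lemma 1(a) gives $\alpha\ge\alpha_0$. The characteristic function of $k_\alpha$ has no zeros, so $G=G_\alpha$.

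Hence the posterior concentrates near the curve $\{(\alpha,\beta_0,G_\alpha):\alpha_0\le\alpha\le A_0\}$, which is continuous in α. It remains to locate α.

If d = 0 and v is nondecreasing, then $r_n\equiv0$ and $\mathcal I(\cdot,0)$ is strictly increasing. Theorem 3(a) gives $\Pi(\alpha\ge\alpha_0+\varepsilon\mid D_n)\to0$ for each ε > 0. This proves Theorem 1 for d = 0.

Now let d > 0. If $\alpha_n\to\alpha>\alpha_0$, then $r_n(\alpha_n)\to0$. If $\alpha_n\ge\alpha_0+n^{-r}$, then $r_n(\alpha_n)\le r$, with equality at the endpoint. Since $\mathcal I$ is continuous and decreasing in r, Theorem 3 yields, for $0<r<r_d$,
$$\ell^{-2-\tau}\log m_n([a_0,A_0])\to-\min(\mathcal I_0,\mathcal I_1),$$
$$\ell^{-2-\tau}\log m_n(\{|\alpha-\alpha_0|\ge n^{-r}\})\to-\min\{\mathcal I(\alpha_0,r),\mathcal I_1\}.$$
As $\mathcal I(\alpha_0,r)>\mathcal I_0$, Theorem 2(a) follows. For d = ∞ its hypothesis holds because $\mathcal I_0=0<\mathcal I_1$. If v is nondecreasing, then $\mathcal I_1=\mathcal I(\alpha_0,0)>\mathcal I(\alpha_0,r)$, and subtracting the two limits gives Theorem 1.

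Finally, suppose that $\mathcal I_0>\mathcal I_1$. Then $\mathcal I(\alpha_0,0)>\mathcal I_1$, so $\alpha_0$ is not a minimizer. The complement in $[\alpha_0,A_0]$ of an open neighborhood of the minimizers is covered by finitely many nondegenerate closed intervals A that contain no minimizer. For each of them,
$$\liminf_n\;\inf_{\alpha\in A}\mathcal I(\alpha,r_n(\alpha))\ge\min\Big\{\mathcal I_0,\ \min_A\mathcal I(\cdot,0)\Big\}>\mathcal I_1 .$$
By Theorem 3(a), their posterior probabilities tend to zero. By Theorem 3(b), so does that of $[a_0,\alpha_0]$. This proves Theorem 2(b). □
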